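# Signed Permutation Representations Can Exponentially Speed Up the Training of $G$-invariant Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed permutation representations (signed perm-reps) have been proposed as hidden representations for $G$-invariant deep neural networks ($G$-DNNs) with ReLU activation. They add almost no expressive power, since each can be replaced by an ordinary perm-rep of twice the degree. We prove that they can nevertheless reduce training time exponentially. We construct a $G$-invariant binary multiplication problem with $O(n^3)$ inputs that a randomly initialized signed $G$-DNN of linear size learns by gradient descent in polynomial time. On the same problem, every network with ordinary perm-reps and at most $2^n$ neurons keeps its initial loss, up to $2^{-n}$, for $2^n$ steps. This holds for every depth, every choice of ordinary hidden representations, every stable choice of step sizes, and every Gaussian initialization satisfying mild scale conditions. The proof bounds the signal in a random ordinary network by the inverse size of a tree-like proof, whereas a signed network can reuse intermediate results. Variants of the lower bound hold for non-Gaussian weights and for invariant graph networks of any fixed order.

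## 1 Introduction

Designing a $G$-invariant ReLU network means choosing a representation of $G$ for each hidden layer. The usual choice is an ordinary perm-rep, as in group convolutional networks (Cohen and Welling, 2016) and invariant graph networks (Maron et al., 2019). Theory supports this choice by studying which functions such networks can separate or express (Pacini et al., 2025; Shahverdi et al., 2026).

Agrawal and Ostrowski (2023) showed that skip connections make signed perm-reps available as well. Their central hypothesis is that these additional representations improve performance. Expressive power cannot make the improvement large, because they also showed that any signed perm-rep can be "unraveled" into an ordinary one of twice the degree. Their experiment on multiplying signs points to a different explanation: the signed network trained immediately, while its unraveling did not train at all. This leaves open whether some other ordinary architecture, perhaps much deeper or wider, always does as well as the signed one.

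In this paper, we show that the answer is no, and that the gap can be exponential (Thm. 1). The lower bound applies even if the ordinary architecture and its variances are designed with full knowledge of the target.

The mechanism is as follows. The basis matrices of an ordinary network average their inputs. They therefore transmit the constant component of a feature at least as well as any other component, so random weights cannot amplify a weak signal relative to that constant. We show that the relative energy of a parity in such a network is at most the inverse size of a tree that derives it. A signed channel can discard the constant component and restore a weak signal, so it can follow a circuit instead of a tree. Our problem has a small circuit and only exponentially large trees.

Earlier hardness results for invariant networks apply to large classes of targets (Kiani et al., 2024). Earlier training separations rest on a symmetry of the weaker architecture that hides the target among many others (Malach and Shalev-Shwartz, 2021; Abbe and Boix-Adserà, 2022; see also Abbe et al., 2022). Neither approach applies here, because our data admit only one nonconstant invariant labeling up to sign. Closest in spirit is the work of Davidson and Dym (2025). They exhibit graphs that random message passing networks separate poorly, and they conjecture that training has difficulty overcoming poor initial separation. We prove a statement of this kind for a whole family of architectures. We know of no earlier superpolynomial separation between signed and ordinary representations.

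Several of our tools have precedents. The Hermite expansion of a random layer is due to Daniely et al. (2016), and its interpretation as a branching process to Liang and Tran-Bach (2022). Our encoding of parity equations follows Cai et al. (1992). Trade-offs between the width of a proof and its size or depth appear in Razborov (2016) and Berkholz and Nordström (2016).

Section 2 fixes the model and states the main theorem. Section 3 constructs the problem and the signed network. Section 4 develops the lower bound, Sec. 5 applies it to two further examples, and Sec. 6 concludes. All proofs are in the appendices.

## 2 Signed permutation representations

### 2.1 Preliminaries

Let $G$ be a finite group of permutation matrices on $\mathbb R^m$, and let $\mathrm{PZ}(q)$ be the group of $q\times q$ signed permutation matrices. A *signed perm-rep* is a homomorphism $G\to\mathrm{PZ}(q)$. It is *irreducible* if it is transitive on the coordinate axes. It has *type 2* if no signed permutation conjugates it to an ordinary perm-rep.

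**Networks.** A *channel* is one copy of an irreducible signed perm-rep. The input channels are the orbits of $G$ on the input coordinates, and their activations are the corresponding parts of the input. A hidden channel $c$ computes

$$g_c=\sum_b\sum_B w_B\,Bh_b,\qquad z_c=g_c+\beta_c\mathbf 1,\qquad h_c=\operatorname{ReLU}(z_c)-\lambda g_c. \tag{1}$$

Here $b$ ranges over the channels of all earlier layers. The matrices $B$ form a basis of the equivariant maps from $b$ to $c$, with entries $0,\pm1$ and disjoint supports. Type 2 channels have no bias, and their activations transform by the underlying ordinary perm-rep. With $\lambda=\frac12$, this is the $G$-DNN as implemented by Agrawal and Ostrowski (2023, Sec. 3.2).

The output is $f(x)=o^\top\phi(x)$, where $\phi(x)$ lists the constant $1$ and the sum of the entries of each channel. We write $\theta$ for the hidden parameters and $\Theta=(\theta,o)$.

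A network is *ordinary* if all its hidden reps are ordinary perm-reps. Each $B$ is then the indicator matrix of a $G$-orbit of pairs, and it has a constant row sum $\nu(B)$. For ordinary networks we also allow $\lambda=0$, the plain ReLU. For a vector on a channel, $\langle\cdot\rangle$ denotes the mean of its entries and $\|\cdot\|$ their root mean square. The Euclidean norm is $\|\cdot\|_2$.

**Initialization.** An initialization of an ordinary network is *symmetric* if the entries of $\theta$ are independent, symmetric about zero, and of finite variance. It is *Gaussian* if in addition they are Gaussian and $\operatorname{Var}(w_B)$ depends only on the two channels and on $\nu(B)$. The variances are otherwise arbitrary and may be zero. The initialized network is *$Z$-regular* if:

1. it has at most $Z$ neurons, including the inputs;
2. $\mathbb E\|h_c(x)\|^2\le Z$ for every channel $c$ and data point $x$;
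3. every hidden bias has variance at least $1/Z$ and density at most $\sqrt Z$.

We will take $Z=2^n$. The last two conditions then exclude only exponentially large activations and exponentially small bias noise.

**Training.** Our data consist of two equally likely $G$-orbits with representatives $x^\pm$ and labels $\pm1$. Put

$$\mu=\frac{f(x^+)+f(x^-)}2,\qquad \Delta=\frac{f(x^+)-f(x^-)}2,\qquad \ell(t)=\log(1+e^{-t}).$$

The cross-entropy loss on the population, and on any class-balanced batch, is

$$\mathcal L=\tfrac12\big[\ell(\Delta+\mu)+\ell(\Delta-\mu)\big].$$

Gradient descent is $\Theta_{t+1}=\Theta_t-D\nabla\mathcal L(\Theta_t)$, where $D$ is a diagonal matrix of step sizes. An absent connection is modeled by zero variance and zero step size. A run is *$Z$-stable* if the step sizes lie in $[0,Z]$ and, at initialization,

$$\|o\|_2\le Z,\qquad \mu=0,\qquad \nabla\mu^\top D\,\nabla\mu\le7.$$

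The second condition holds if the output layer starts at zero, or if the output bias is set to center the predictions. The third is essentially the usual stability condition: the linearized iteration for $\mu$ diverges when this quantity exceeds $8$.

### 2.2 Main theorem

**Theorem 1.** *For every large $n$ there are a permutation group $G$ of degree $m=\Theta(n^3)$ and a classification problem with two $G$-orbits in $\{0,1\}^m$ such that the following hold.*

*(a) There is a $G$-DNN with $O(m)$ neurons, all of whose hidden channels have type 2, with the following property. Draw its hidden weights independently from $\mathcal N(0,64^2)$ and set $o=0$. For any $\varepsilon\in(0,\frac12)$, with probability $1-O(1/n)$, gradient descent on all parameters reaches $\mathcal L\le\varepsilon$ within $\operatorname{poly}(n,1/\varepsilon)$ steps. It uses one step size for the output layer and one for the hidden layers.*

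*(b) Take any ordinary network, of any depth, with a $2^n$-regular Gaussian initialization. With probability $1-O(2^{-n})$, every $2^n$-stable run has $|f(x)|\le2^{-n}$ on all the data throughout its first $2^n$ steps. In particular, $\mathcal L\ge\log2-2^{-n}$ during that time.*

*(c) There is an ordinary $G$-DNN with $O(m)$ neurons and parameters bounded by $2$ whose output equals the label.*

By (c), the failure in (b) is one of training alone. The comparison also gives the signed network no advantage in scale: its activations have bounded second moments, and its run is stable.

## 3 Binary multiplication

### 3.1 A system of parity equations

Fix $n\ge8$, and set $J=601n$, $K=2nJ$ and $r=2^{15}K$. For a vector $F$ over $\mathbb F_2$, let $|F|$ be its Hamming weight. We need a standard kind of expander (cf. Sipser and Spielman, 1996).

**Lemma 2.** *There is a sum $\Gamma$ of seven $r\times r$ permutation matrices over $\mathbb F_2$ such that $|\Gamma F|\ge3K$ whenever $|F|=K$.*

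The set $V$ of *variables* consists of $u_{t,j}$ for $t\in[J]$ and $j\in[r]$, ordered by the level $t$, followed by $p_1,\dots,p_r$. Thus $|V|=\Theta(n^3)$. We identify subsets of $V$ with vectors in $\mathbb F_2^V$. The set $\mathcal E$ of *equations* contains one subset $e_v$ for each variable $v$:

$$e_{u_{1,j}}=\{u_{1,j}\},\qquad e_{u_{t,j}}=\{u_{t,j}\}\cup\{u_{t-1,j'}:\Gamma_{j'j}=1\}\quad(t>1),$$

$$e_{p_1}=\{p_1,u_{J,1}\},\qquad e_{p_j}=\{p_j,p_{j-1},u_{J,j}\}\quad(j>1).$$

It also contains one further equation, $e_*=\{p_r\}$. The elements of $e_v\setminus\{v\}$ are the *predecessors* of $v$.

The $e_v$ are linearly independent, because $v$ is the last variable of $e_v$. Every variable lies in an even number of equations, because every row of $\Gamma$ has odd weight. Hence the only nonempty set of equations with sum $\emptyset$ is $\mathcal E$ itself.

A *derivation* of $T\subseteq V$ is a binary tree whose leaves are labeled by equations, such that the leaves sum to $T$ and the leaves of each subtree sum to a set of at most $n$ variables. Its *size* is its number of leaves. Its *sign* is $-1$ if it uses $e_*$ an odd number of times, and $+1$ otherwise. We allow the empty derivation of $\emptyset$.

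Let $\operatorname{size}(T)$ be the least size of a derivation of $T$. It is finite for $|T|\le n$, since singletons can be derived in order and then added. Joining two trees gives

$$\operatorname{size}(T+T')\le\operatorname{size}(T)+\operatorname{size}(T')\qquad\text{if }|T|,|T'|,|T+T'|\le n. \tag{2}$$

**Lemma 3.** *Every derivation of $\emptyset$ with sign $-1$ has size at least $2^J$.*

### 3.2 The group and the data

Let $q\le2n$ be even and let $G=\mathrm{PZ}(q)^V$. Theorem 1 uses $q=2$.

For $T\subseteq U\subseteq V$, define the $G$-set $\Omega(U,T)=[q]^U\times\{\pm1\}$ as follows. If $g_v$ sends the $i_v$th basis vector to $s_v$ times the $i'_v$th, then

$$g\,(i,s)=\Big(i',\ s\prod_{v\in T}s_v\Big).$$

The input has one channel $\Omega(e,e)$ for each $e\in\mathcal E$. Given $i\in[q]^V$ and $y\in\{\pm1\}^{\mathcal E}$, the data point $x(i,y)$ is one-hot at $(i|_e,y_e)$ in channel $e$. Its label is the product of all the signs,

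$$\prod_{e\in\mathcal E}y_e.$$

An element of $G$ permutes the indices $i_v$ and multiplies each $y_e$ by $\prod_{v\in e}s_v$. By Sec. 3.1, the map from $(s_v)$ to these multipliers is a bijection onto the even sign changes. So the action is faithful, and the two classes are exactly the two orbits. Let $x^+$ have all $i_v=1$ and all $y_e=1$, and obtain $x^-$ from it by negating $y_{e_*}$.

The group $G$ has the central subgroup $A=\{\pm I\}^V\cong\{\pm1\}^V$, with characters $\chi_T(a)=\prod_{v\in T}a_v$. In any rep of $G$, the operator

$$P_T=\frac1{|A|}\sum_{a\in A}\chi_T(a)\,a$$

projects onto the part on which $A$ acts by $\chi_T$. It commutes with all equivariant matrices. We say that $T$ *occurs* in the rep if $P_T\ne0$.

**Lemma 4.** *If $T$ occurs in a rep of $G$ of degree at most $q^k$, then $|T|\le k$.*

Thus a network of moderate size can only hold parities of few variables. This is why derivations are restricted to small sets.

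### 3.3 A type 2 architecture

Our signed network eliminates variables one at a time. List the predecessors of $v$ as $v_1,v_2,\dots$, and put $T_{v,j}=e_v\setminus\{v_1,\dots,v_j\}$. These sets run from $T_{v,0}=e_v$ down to $\{v\}$ in at most seven steps.

For each step $j\ge1$ we add a hidden channel, called a *gate*. Write $U=T_{v,j-1}$ and $u=v_j$. Let $G$ act on triples $(i,s,s')$ so that $(i,s)$ transforms as in $\Omega(U,U)$ and $(i,s')$ as in $\Omega(U,\{u\})$. The gate carries the rep on functions satisfying

$$z(i,-s,-s')=-z(i,s,s').$$

Since $G$ is transitive on the triples, this rep is irreducible of type 2. Its underlying ordinary perm-rep acts on the pairs $(i,ss')$, and so it is $\Omega(U,T_{v,j})$.

We place the gates in successive layers in the order of $(v,j)$. One last channel carries the defining rep of the factor $\mathrm{PZ}(q)$ indexed by $p_r$. All skip connections are allowed, but symmetry removes nearly all of them.

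**Proposition 5.** *Each hidden channel has exactly two weights $w,w'$. On both inputs $x^\pm$, the channel belonging to $T=T_{v,j}$ satisfies*

$$h(i,1)-h(i,-1)=y_T\,\mathbb 1[i=(1,\dots,1)],$$

*where $y_T=1$ for $j=0$. For $j\ge1$, with $U$ and $u$ as above,*

$$y_T=\operatorname{sgn}\big(w\,y_U\cdot w'y_{\{u\}}\big)\,\min\big(|w\,y_U|,\ |w'y_{\{u\}}|\big). \tag{3}$$

*On $x^\pm$, the entries of the last channel sum to $\frac12|w\,y_{\{p_r\}}\pm w'|$.*

Equation (3) is the min-sum rule of parity-check decoding (Fossorier et al., 1999). A sufficiently large weight variance keeps the messages $y_T$ from decaying, and the minimum with a nearby input keeps them from growing. The last channel therefore separates the two classes at initialization.

**Theorem 6.** *For every even $q\le2n$, this network has the training property stated in Thm. 1(a). Its unraveling computes the label exactly with parameters bounded by $2$.*

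## 4 Networks with ordinary permutation representations

We prove the lower bound in a more general setting, which we reuse in Sec. 5. Let $G$ be any finite permutation group containing a copy of $A=\{\pm1\}^V$. Let $x^\pm\in\{0,1\}^m$ satisfy

$$P_Tx^+=0\ \text{ unless } T\in\mathcal E\cup\{\emptyset\},\qquad x^-=x^+-2P_{e_*}x^+. \tag{4}$$

The inputs of Sec. 3.2 satisfy (4), since only $\emptyset$ and $e$ occur in $\Omega(e,e)$.

Fix an ordinary network of depth $d$ that is *$k$-local* for some $k\le n$, meaning that every $T$ occurring in a hidden channel has $|T|\le k$. We treat two cases.

- **Case I.** The subgroup $A$ is central and the initialization is Gaussian. Set $\alpha=1$.
- **Case II.** The initialization is symmetric. Set $\alpha=2^{-k}$.

In both cases put $\delta=2^{-600\alpha n}$.

### 4.1 The signal at initialization

Let $\omega(T)=\operatorname{size}(T)^\alpha$ for $|T|\le n$. We charge each component of a feature for the cost of deriving it:

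$$\|h\|_\omega^2=\sum_{|T|\le n}\omega(T)\,\|P_Th\|^2.$$

The nonlinearity creates new parities, but on average it does not increase the total charge.

**Lemma 7.** *For every fixed input and every hidden channel, $\mathbb E\|\,|z_c|\,\|_\omega^2\le\mathbb E\|z_c\|_\omega^2$.*

To compare this charge with the constant component, define

$$\gamma=\tfrac14+\big(\tfrac12-\lambda\big)^2,\qquad \kappa_{cb}=\sum_B\operatorname{Var}(w_B)\,\nu(B)^2,$$

where $B$ runs over the basis matrices from $b$ to $c$. Let $M_b=\langle x_b^+\rangle^2$ for input channels, and for hidden channels let

$$M_c=\gamma\sum_b\kappa_{cb}M_b+\tfrac12\operatorname{Var}(\beta_c). \tag{5}$$

**Theorem 8.** *Let $R$ be the largest degree of an input channel. Every channel satisfies $M_c\le\mathbb E\langle h_c(x^+)\rangle^2$ and*

$$\mathbb E\big(\langle h_c(x^+)\rangle-\langle h_c(x^-)\rangle\big)^2\le16\,d^2R\,\delta\,M_c.$$

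Thus every invariant feature takes almost the same value on the two classes, relative to its own root mean square. The theorem holds at every finite width and places no restriction on the scale of the weights.

### 4.2 Training

A small initial signal does not by itself prevent learning, since gradient descent can leave a saddle exponentially fast. The next lemma shows that the signal and its gradient are small on a whole neighborhood.

**Lemma 9.** *Suppose the network is $Z$-regular with $Z\le2^{\alpha n}$, and let $W=Z^{30}$. With probability $1-O(Z^{-3/2})$ over $\theta$, the functions $\mu$ and $\Delta$ are polynomials on the set of $(\theta',o)$ with $\|\theta'-\theta\|_2\le1/W$ and $\|o\|_2\le2Z^2$. On this set they satisfy*

$$\|\nabla\mu\|_2,\ \|\nabla^2\mu\|_{\rm op}\le W,\qquad |\Delta|,\ \|\nabla\Delta\|_2\le W^{-9}.$$

One might hope that noise would carry the parameters off this plateau, so we also consider noisy gradient descent with weight decay:

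$$\Theta_{t+1}=(1-\eta)\Theta_t-D\,\nabla\big[\ell\circ\Delta\big](\Theta_t)+\xi_t,\qquad \eta\in[0,1]. \tag{6}$$

Here $\ell(\Delta)$ is the loss $\mathcal L$ minimized over the output bias. The initialization is Gaussian, the initial output weights are independent centered Gaussians of variance at most $1$, and the step sizes lie in $[0,Z]$. The $\xi_t$ are independent copies of $\sqrt{1-(1-\eta)^2}\,\Theta_0$. For constant $\eta>0$, this process essentially redraws all the weights every few steps.

**Theorem 10.** *Suppose the network is $Z$-regular with $Z\le2^{\alpha n}$.*

*(a) With probability $1-O(Z^{-3/2})$, every $Z$-stable run of gradient descent has $|f(x^\pm)|\le1/Z$ at all times $t\le Z$.*

*(b) With probability $1-O(Z^{-1/2})$, the process (6) has $|\Delta|\le1/Z$ at all times $t\le Z$.*

Theorem 1 now follows. Take $q=2$. Parts (a) and (c) are Thm. 6. By Lemma 4, a network with at most $2^n$ neurons is $n$-local, so part (b) is Thm. 10(a) in Case I with $Z=2^n$.

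### 4.3 Additional remarks

The lower bound concerns the loss and the margin. It does not exclude an exponentially small output with the correct sign. It also does not cover normalization layers, adaptive optimizers, class-imbalanced batches, or unstable step sizes in the noiseless case.

The signed architecture is designed for the task, and its training is lazy in the sense of Chizat et al. (2019). The ordinary architecture is given the same freedom of design. Finally, our group differs from the abelian group in the experiment of Agrawal and Ostrowski (2023), so Thm. 1 is not an analysis of that particular experiment.

## 5 Examples

### 5.1 Non-Gaussian weights

Case II gives a superpolynomial separation without any Gaussian assumption.

**Example 11.** *Take $q=2n$ in Sec. 3.2, so that $m=\operatorname{poly}(n)$. The signed network has polynomial size and learns in polynomial time. For some $Z=n^{\Omega(\log n)}$, the conclusion of Thm. 10(a) holds for every ordinary network with a $Z$-regular symmetric initialization.*

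### 5.2 Invariant graph networks

The obstruction also arises for the symmetric group. An *invariant graph network of order $p$* is an ordinary $S_N$-invariant network whose hidden channels are orbits of tuples of at most $p$ nodes (Maron et al., 2019).

**Example 12.** *There are two graphs of bounded degree on $N=O(n^3)$ nodes, with binary node features, that color refinement distinguishes. For every fixed $p$ and all $n\ge8p$, Thms. 8 and 10(a) apply to this pair, with $\alpha=2^{-8p}$, for every invariant graph network of order $p$ with a symmetric initialization.*

Raising the order to any larger constant therefore does not remove the plateau, even though the weakest Weisfeiler–Leman test separates the two graphs. We claim only the lower bound for this example.

## 6 Conclusion

We have proved the central hypothesis of Agrawal and Ostrowski (2023) in a strong form. Two families of networks with the same symmetry, and the same expressive power up to a factor of two in size, can differ exponentially in training time. An architecture search that discards a representation because a larger one can simulate it may therefore discard every architecture that trains.

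Two questions seem most pressing. Can batch normalization, which removes the constant component of a channel, close the gap without making gradients explode? And can the useful signed perm-reps be found efficiently from data?

## Appendix A. Binary multiplication

### A.1 A system of parity equations

**Proof of Lemma 2.** Choose the seven permutations independently and uniformly. Fix a set $F$ of size $K$ and reveal its $7K$ images one at a time. Each repeats an earlier image with conditional probability at most $7K/(r-K)\le8K/r$. So the probability that some $F$ has at least $2K$ repeats is at most

$$(er/K)^K\,2^{7K}\,(8K/r)^{2K}=(e/4)^K<1.$$

With fewer than $2K$ repeats, more than $7K-4K$ points are hit exactly once, and all of them lie in $\Gamma F$. ∎

**Proof of Lemma 3.** Suppose such a derivation has fewer than $2^J$ leaves. Order the leaves so that the larger subtree comes first at every node (cf. Sethi and Ullman, 1970).

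The leaves preceding a given leaf form a union of complete subtrees, one for each time the path to that leaf enters a second child. Each such turn at least halves the number of remaining leaves, so there are fewer than $J$ turns. Hence every prefix of the leaves sums to a set of size at most $nJ$. Every interval therefore sums to a set of size at most $2nJ=K$.

For an interval, let $F_t\in\mathbb F_2^r$ record which equations $e_{u_{t,j}}$ it contains an odd number of times. For $2\le t\le J$, the part of its sum at level $t-1$ is $F_{t-1}+\Gamma F_t$. Therefore

$$|F_t|=K\quad\Longrightarrow\quad|F_{t-1}|\ge3K-K=2K.$$

We claim that an interval with $|F_t|\ge2K$ has at least $2^t$ leaves. This is clear for $t=1$. For $t>1$, adding a leaf changes $|F_t|$ by at most one, so some initial subinterval has $|F_t|=K$. The remainder has $|F_t|\ge K$, so it too has an initial subinterval with $|F_t|=K$. These two disjoint intervals both have $|F_{t-1}|\ge2K$, and the claim follows by induction.

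The whole derivation has sum $\emptyset$ and uses $e_*$ an odd number of times. It therefore uses every equation an odd number of times. Thus $|F_J|=r\ge2K$, and there are at least $2^J$ leaves, a contradiction. ∎

### A.2 The group and the data

**Proof of Lemma 4.** The diagonal matrices in $G$ form an abelian group, whose characters are indexed by families $(S_v)_{v\in V}$ of subsets of $[q]$. Such a character restricts to $\chi_T$ on $A$ exactly when $T=\{v:|S_v|\text{ is odd}\}$. If $T$ occurs, then some such character appears in the rep, together with all its conjugates under $G$.

For $v\in T$, the set $S_v$ is nonempty and proper because $q$ is even. It therefore has at least $q$ images under permutations. So at least $q^{|T|}$ distinct characters appear, and the degree is at least $q^{|T|}$. ∎

### A.3 A type 2 architecture

**Proof of Prop. 5.** The preactivation of a gate can be written uniquely as

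$$z(i,s,s')=s\,z_1(i)+s'z_2(i).$$

The group $A$ acts on the two summands by $\chi_U$ and $\chi_{\{u\}}$. Only $\emptyset$ and $T'$ occur in $\Omega(U',T')$. The sets $T_{v,j}$ are distinct, and neither $U$ nor $\{u\}$ equals $e_*$. Hence $z_1$ receives input only from the channel belonging to $U$, and $z_2$ only from the channel belonging to $\{u\}$.

Let $\mathrm{std}_v$ be the defining rep of the $v$th factor of $G$, and $\mathrm{perm}_v$ its underlying perm-rep. The $\chi_{T'}$-part of $\Omega(U',T')$ is

$$\bigotimes_{v\in T'}\mathrm{std}_v\ \otimes\bigotimes_{v\in U'\setminus T'}\mathrm{perm}_v.$$

The spaces of $z_1$ and $z_2$ have this form, for the pairs $(U,U)$ and $(U,\{u\})$. Equivariant maps between such products factor over the variables. The spaces of equivariant maps $\mathrm{std}\to\mathrm{std}$, $\mathrm{perm}\to\mathrm{trivial}$ and $\mathrm{trivial}\to\mathrm{perm}$ are all one-dimensional. A factor $\mathrm{perm}\to\mathrm{perm}$ would require a predecessor of $u$ to lie in $U$, and inspection of the equations shows that none does.

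So there is one weight for each summand. Up to sign, its basis matrix sums $h(i',1)-h(i',-1)$ over the $i'$ that agree with $i$ on $T'$. By induction,

$$z_1(i)=w\,y_U\,\mathbb 1[i=(1,\dots,1)],\qquad z_2(i)=w'y_{\{u\}}\,\mathbb 1[i_u=1].$$

By (1), the activation is $h(i,\pm1)=\frac12|z_1(i)\pm z_2(i)|$. The difference of these two values is $\operatorname{sgn}(z_1z_2)\min(|z_1|,|z_2|)$, which gives (3).

By the same argument, the last channel has one weight from the channel of $\{p_r\}$ and one from the input channel $e_*$. Its preactivation on $x^\pm$ is $(w\,y_{\{p_r\}}\pm w')\,\mathbb 1[i=1]$. ∎

**Proof of Thm. 6.** *Initial separation.* The sums of the last channel on $x^+$ and $x^-$ differ in absolute value by $Y=\min(|w\,y_{\{p_r\}}|,|w'|)$. By (3), $Y$ is the minimum, over all paths from an input channel to the last channel, of the product of the absolute weights on the path. There are at most $2^j$ paths of length $j$.

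A standard Gaussian $\xi$ has $\mathbb E|\xi|^{-1/2}<2$, so each weight has $\mathbb E|w|^{-1/2}<\frac14$. Markov's inequality gives

$$\Pr[Y<n^{-2}]\le n^{-1}\sum_{j\ge1}2^j4^{-j}=n^{-1}.$$

There are $O(n^3)$ weights. So with probability $1-O(1/n)$, we have $Y\ge n^{-2}$ and $n^{-4}\le|w|\le n$ for every weight. Assume this event.

*Local bounds.* Consider parameters within distance $n^{-4}/2$ of the initial $\theta_0$. No weight changes sign there. Each gate is at most seven steps from an input, so $|y_T|\le(2n)^7$. Each $\log|y_T|$ is a minimum of sums of terms $\log|w|$, so it is $\operatorname{poly}(n)$-Lipschitz.

Hence there is a deterministic $C=\operatorname{poly}(n)$ with the following properties. On the ball of radius $1/C$ about $\theta_0$, the vectors $\phi(x^\pm)$ have norm at most $C$ and are $C$-Lipschitz. Moreover, some $o_*$ with $\|o_*\|_2\le C$ satisfies $o_*^\top\phi(x^\pm)=\pm2$ at $\theta_0$; it uses only the constant feature and the last channel.

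On the ball of radius $C^{-2}$ we then have $\pm o_*^\top\phi(x^\pm)\ge1$. So $\bar o=\log(4/\varepsilon)\,o_*$ has loss at most $\varepsilon/4$ throughout that ball.

*Descent.* We use a standard comparison argument (cf. Ji and Telgarsky, 2020). Give the output layer the step size $\eta=C^{-2}$. The loss is convex in $o$, and $|\ell'|\le\min(1,\ell)$ gives $\|\nabla_o\mathcal L\|_2^2\le C^2\mathcal L$. While $\theta_t$ is in the smaller ball,

$$\|o_{t+1}-\bar o\|_2^2\le\|o_t-\bar o\|_2^2-2\eta(\mathcal L_t-\varepsilon/4)+\eta\mathcal L_t=\|o_t-\bar o\|_2^2-\eta(\mathcal L_t-\varepsilon/2).$$

So the loss reaches $\varepsilon$ within $t_*=\lceil2\|\bar o\|_2^2/(\eta\varepsilon)\rceil$ steps, and $\|o_t\|_2\le2\|\bar o\|_2$ until then.

During this time the hidden gradient, or any Clarke subgradient at a kink, has norm at most $2C\|\bar o\|_2$. Any hidden step size at most $(2C^3\|\bar o\|_2\,t_*)^{-1}$ therefore keeps $\theta_t$ in the ball. Both $t_*$ and the inverse of this bound are at most $\operatorname{poly}(n,1/\varepsilon)$.

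*Representation.* Set every hidden weight to $1$. The last channel then sums to $1$ on $x^+$ and to $0$ on $x^-$, so twice this sum minus $1$ is the label. Now replace each preactivation $z$ by $(z,-z)$, which transforms by an ordinary perm-rep. This duplicates each activation, so halving the outgoing weights preserves the function. ∎

## Appendix B. Networks with ordinary permutation representations

### B.1 The signal at initialization

Each hidden channel splits into $A$-orbits. The sets $T$ occurring on one orbit are those for which $\chi_T$ is trivial on its stabilizer. They form a subspace $L\subseteq\mathbb F_2^V$. The sum of a reduced echelon basis of $L$ has at least $\dim L$ elements, so locality gives $\dim L\le k$. By (2), $\operatorname{size}$ is subadditive on $L$.

**Proof of Lemma 7.** It suffices to treat one $A$-orbit. We identify it with the quotient $\bar A$ of $A$ whose character group is $L$, and write $z$ for the restriction of $z_c$ to it.

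*Case I.* Condition on the earlier layers. Since $a\in A$ is central, $B\mapsto aB$ permutes the basis matrices between two channels and preserves their row sums. So $z$ is a centered Gaussian vector with an $A$-invariant law. If it is not identically zero, rescale it so that its entries have variance one. Its covariance is then

$$\varrho(a)=\sum_{T\in L}\pi(T)\chi_T(a),$$

where $\pi(T)=\mathbb E\|P_Tz\|^2$ is a probability distribution on $L$.

Let $c_j$ be the coefficients of $|t|$ in the orthonormal Hermite basis. For a standard Gaussian $t$,

$$\sum_jc_j^2=\mathbb E\,t^2=1,\qquad \sum_jj\,c_j^2=\mathbb E(\operatorname{sgn}t)^2=1.$$

Mehler's formula gives $\mathbb E|z(1)||z(a)|=\sum_jc_j^2\varrho(a)^j$. Hence $\mathbb E\|P_T|z|\|^2=\sum_jc_j^2\,\pi^{*j}(T)$, where $\pi^{*j}$ is the law of a sum of $j$ independent samples from $\pi$. By subadditivity,

$$\mathbb E\|\,|z|\,\|_\omega^2\le\sum_jc_j^2\,j\sum_T\omega(T)\pi(T)=\mathbb E\|z\|_\omega^2.$$

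*Case II.* We use the fact that a small power of a finite metric has negative type (Deza and Maehara, 1990). In our setting it has a short proof.

Fix $a\ne1$ in $\bar A$. Let $T_0$ minimize $\operatorname{size}$ among the $T\in L$ with $\chi_T(a)=-1$. If $\chi_T(a)=1$, then $\operatorname{size}(T+T_0)\ge\operatorname{size}(T_0)$. Subadditivity and the concavity of $t^\alpha$ therefore give

$$\omega(T)-\omega(T+T_0)\le\alpha\,\omega(T_0).$$

For $T=\emptyset$ the left side equals $-\omega(T_0)$. Summing over all $T$ with $\chi_T(a)=1$ and using $\alpha|L|\le1$, we get

$$\Lambda(a):=-\frac1{|L|}\sum_{T\in L}\omega(T)\chi_T(a)\ge0.$$

Fourier inversion and $\omega(\emptyset)=0$ give $\omega(T)=\sum_{a\ne1}\Lambda(a)(1-\chi_T(a))$. Hence

$$\|z\|_\omega^2=\tfrac12\sum_{a\ne1}\Lambda(a)\,\|z-az\|^2.$$

Replacing $z$ by $|z|$ increases none of these terms. ∎

**Proof of Thm. 8.** We use two observations repeatedly. First, a basis matrix is nonnegative and has constant row sums and constant column sums. It also commutes with every $P_T$. With Jensen's inequality, this gives

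$$\langle Bh\rangle=\nu(B)\langle h\rangle,\qquad\|Bh\|\le\nu(B)\|h\|,\qquad\|Bh\|_\omega\le\nu(B)\|h\|_\omega. \tag{7}$$

Second, (1) can be written as

$$h_c=\tfrac12|z_c|+\big[(\tfrac12-\lambda)g_c+\tfrac12\beta_c\mathbf 1\big]. \tag{8}$$

Negating the parameters of channel $c$ preserves their law, fixes the first term of (8), and negates the bracket. So cross terms between the two have mean zero.

*Step 1: the constant component.* By independence and (7), $\mathbb E\langle g_c\rangle^2=\sum_b\kappa_{cb}\mathbb E\langle h_b\rangle^2$. Since $\langle|z_c|\rangle^2\ge\langle z_c\rangle^2$, Eq. (8) gives

$$\mathbb E\langle h_c\rangle^2\ge\gamma\,\mathbb E\langle g_c\rangle^2+\tfrac12\operatorname{Var}(\beta_c).$$

By induction, $\mathbb E\langle h_c(x^+)\rangle^2\ge M_c$.

*Step 2: the charge.* Work on the input $x^+$. Equations have size one, so (4) and nonnegativity give $\|x_b^+\|_\omega^2\le\|x_b^+\|^2\le RM_b$. For a hidden channel, (8), Lemma 7 and (7) give

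$$\mathbb E\|h_c\|_\omega^2\le\gamma\,\mathbb E\|z_c\|_\omega^2\le\gamma\sum_b\kappa_{cb}\,\mathbb E\|h_b\|_\omega^2.$$

By induction, and since $\gamma\ge\frac14$,

$$\mathbb E\|h_c\|_\omega^2\le RM_c,\qquad \mathbb E\|z_c\|_\omega^2\le4RM_c. \tag{9}$$

*Step 3: an approximate symmetry.* Call $T$ *cheap* if $|T|\le n$ and $\operatorname{size}(T)<2^J/(n+1)$. For cheap $T$, let $\varsigma(T)$ be the sign of a fixed smallest derivation. For all other $T$, put $\varsigma(T)=1$. Define

$$\mathcal S=\sum_T\varsigma(T)P_T.$$

This operator commutes with all basis matrices, fixes constants, and preserves means. We have $\varsigma(e_*)=-1$ and $\varsigma(e_v)=1$, so (4) gives $\mathcal Sx^+=x^-$.

Consider an $A$-orbit in a hidden channel, with subspace $L$. Choose a maximal linearly independent family of cheap sets in $L$; it has at most $n$ members. Choose $a\in A$ with $\chi_T(a)=\varsigma(T)$ for every $T$ in the family.

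Any other nonempty cheap $T\in L$ is a sum of members of the family. Join their derivations with that of $T$. All partial sums lie in $L$, so the result is a derivation of $\emptyset$, and its size is less than $2^J$. By Lemma 3 its sign is $+1$. Thus $\chi_T(a)=\varsigma(T)$ for every cheap $T\in L$.

Let $\Pi$ be the permutation of the channel that acts on each $A$-orbit by its own element $a$. Every occurring $T$ that is not cheap has $\omega(T)\ge(2^J/(n+1))^\alpha\ge1/\delta$. Therefore $\|(\mathcal S-\Pi)z\|\le2\sqrt\delta\,\|z\|_\omega$ for every $z$. Since $|\Pi z|=\Pi|z|$, it follows that

$$\big\|\,|\mathcal Sz|-\mathcal S|z|\,\big\|\le2\sqrt\delta\,\big(\|z\|_\omega+\|\,|z|\,\|_\omega\big). \tag{10}$$

*Step 4: propagation.* Put $E_c=h_c(x^-)-\mathcal Sh_c(x^+)$, which vanishes on the input channels. For a hidden channel, let $z^\pm=z_c(x^\pm)$. Then

$$z^--\mathcal Sz^+=\sum_b\sum_Bw_BBE_b,$$

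and by (8),

$$E_c=\Big[\tfrac12\big(|z^-|-|\mathcal Sz^+|\big)+(\tfrac12-\lambda)\big(z^--\mathcal Sz^+\big)\Big]+\tfrac12\Big[|\mathcal Sz^+|-\mathcal S|z^+|\Big].$$

The two terms in the first bracket are even and odd, respectively, in the parameters of $c$. So the expected squared norm of that bracket is at most

$$\gamma\,\mathbb E\|z^--\mathcal Sz^+\|^2\le\gamma\sum_b\kappa_{cb}\,\mathbb E\|E_b\|^2.$$

By (10), Lemma 7 and (9), the remaining term has expected squared norm at most $16\delta RM_c$.

Now (5) and the triangle inequality show, by induction on the layer $d_c$ of $c$, that

$$\big(\mathbb E\|E_c\|^2\big)^{1/2}\le4d_c\sqrt{\delta RM_c}.$$

Finally, $\langle E_c\rangle=\langle h_c(x^-)\rangle-\langle h_c(x^+)\rangle$ and $|\langle E_c\rangle|\le\|E_c\|$. ∎

### B.2 Training

We may assume that $Z$ exceeds an absolute constant. Call a polynomial *multi-affine* if it has degree at most one in each variable. Suppose $Q(\zeta)=\sum_IQ_I\zeta^I$ is multi-affine, possibly vector-valued, and $\xi$ has independent centered entries of variance at least $\rho^2$. Then

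$$\sup_{\|\zeta\|_2\le\rho}\|Q(\zeta)\|_2^2\le3\,\mathbb E\|Q(\xi)\|_2^2. \tag{11}$$

Indeed, the expectation is at least $\sum_I\|Q_I\|_2^2\rho^{2|I|}$. The bound then follows from the Cauchy–Schwarz inequality and $\prod_j(1+\zeta_j^2/\rho^2)\le3$.

**Proof of Lemma 9.** The row sums of all basis matrices entering a channel add up to less than $Z$. Hence their squares add up to at most $Z^2$, and there are at most $Z^2$ hidden parameters. Also $d,R\le Z$. By regularity and Thm. 8, every channel has $M_c\le Z$, and every hidden channel has $M_c\ge1/(2Z)$. Let $\xi$ be a standard Gaussian vector independent of $\theta$.

*Step 1: no ReLU switches.* Fix one of the inputs $x^\pm$. Let $s_c=\operatorname{sgn}z_c(\theta)$, which almost surely has no zero entry. Define the *frozen network* by running the parameters $\theta+\zeta$, with $|z_c|$ in (8) replaced by the entrywise product $s_cz_c$. Its preactivations and activations are multi-affine in $\zeta$.

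Put $\rho=Z^{-8}$. Let $\dot g_c,\dot z_c,\dot h_c$ be the changes in the frozen network between $\zeta=0$ and $\zeta=\rho\xi$. Then

$$\dot g_c=\sum_b\sum_B\big[w_BB\dot h_b+\rho\,\xi_BB(h_b+\dot h_b)\big].$$

Negating the entries of $\theta$ and $\xi$ that belong to $c$ negates both $s_c$ and $\dot z_c$. Cross terms therefore vanish as in (8), and

$$\mathbb E\|\dot h_c\|^2=\gamma\,\mathbb E\|\dot g_c\|^2+\tfrac12\rho^2\ \ge\ \tfrac14\mathbb E\|\dot z_c\|^2.$$

If $\mathbb E\|\dot h_b\|^2\le Z$ for all earlier $b$, then $\mathbb E\|h_b+\dot h_b\|^2\le4Z$, and so

$$\mathbb E\|\dot h_c\|^2\le\gamma\sum_b\kappa_{cb}\mathbb E\|\dot h_b\|^2+3\rho^2Z^3\le\gamma\sum_b\kappa_{cb}\mathbb E\|\dot h_b\|^2+6\rho^2Z^4M_c.$$

Induction with (5) gives $\mathbb E\|\dot h_c\|^2\le6d_c\rho^2Z^4M_c\le6Z^{-10}$. Thus the squared changes of all the preactivations have total expectation at most $24Z^{-9}$.

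By (11) and Markov's inequality, with probability $1-O(Z^{-3})$ no frozen preactivation changes by more than $Z^{-3}$ on the ball $\|\zeta\|_2\le\rho$. By the density bound on the biases, with probability $1-O(Z^{-3/2})$ every preactivation at $\theta$ exceeds $Z^{-3}$ in absolute value. On these events, for both inputs, induction on the layers shows that the true and frozen networks agree on the ball. In particular, $\phi(x^\pm)$ is multi-affine there.

Moreover, $\mathbb E\|\phi(x^\pm)\|_2^2\le1+Z^3$, and $\phi(x^\pm)$ changes by at most $1$ on the ball. So outside a further event of probability $O(Z^{-2})$, we have $\|\phi(x^\pm)\|_2\le Z^3$ on the ball.

*Step 2: the signal is uniformly small.* Let $\psi=\phi(x^+)-\phi(x^-)$ and $\rho'=Z^{-10}$. The vector $\theta+\rho'\xi$ is an initialization in the same case as $\theta$. Adding $\rho'^2$ to every variance inflates the quantities (5) by a factor of at most $1+2\rho'^2Z^4$ per layer, and hence by at most $2$ in total. Theorem 8 then gives

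$$\mathbb E\|\psi(\theta+\rho'\xi)\|_2^2\le32Z^6\delta.$$

Condition $\xi$ on all its entries lying in $[-Z,Z]$, an event of probability at least $\frac12$. The entries remain independent and centered, with variance at least $\frac14$, and now $\|\rho'\xi\|_2\le\rho$. So on the events of Step 1, (11) gives

$$\sup_{\|\zeta\|_2\le\rho'/2}\|\psi(\theta+\zeta)\|_2^2\le6\,\mathbb E_\xi\|\psi(\theta+\rho'\xi)\|_2^2,$$

where the last expectation is unconditioned. By Markov's inequality, this is at most $Z^8\delta$ with probability $1-O(Z^{-2})$.

*Step 3: derivatives.* The partial derivatives of a multi-affine function equal its central difference quotients. Using increments $Z^{-11}$, we find on the ball of radius $1/W$ that the first two derivatives of $\phi(x^\pm)$ have norms at most $Z^{15}$ and $Z^{27}$. Likewise, the first derivative of $\psi$ has norm at most $Z^{16}\sqrt\delta$.

Now $\mu=\frac12o^\top(\phi(x^+)+\phi(x^-))$ and $\Delta=\frac12o^\top\psi$. Since $\|o\|_2\le2Z^2$ and $\sqrt\delta\le Z^{-300}=W^{-10}$, the stated bounds follow. ∎

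**Proof of Thm. 10.** **(a)** Assume the event of Lemma 9. Since $0\le\ell''\le\frac14$ and $|\ell'|\le1$, we can write

$$\nabla\mathcal L=\sigma_1\,\mu\,\nabla\mu+\sigma_2\nabla\Delta,\qquad 0\le\sigma_1\le\tfrac14,\quad|\sigma_2|\le1.$$

Let $\mathcal B$ be the ball of radius $W^{-5}$ about $\Theta_0$. On $\mathcal B$, the vector $\nabla\mu$ stays within $W^{-4}$ of its initial value. By stability,

$$-1/Z\le\nabla\mu(\Theta')^\top D\,\nabla\mu(\Theta)\le8\qquad\text{for all }\Theta,\Theta'\in\mathcal B. \tag{12}$$

We show by induction that $\Theta_t\in\mathcal B$ and $|\mu_t|\le W^{-7}$ for $t\le Z$. Suppose this holds up to some time $t<Z$. Each step so far, including the next one, has length at most

$$Z\big(\tfrac14W^{-6}+W^{-9}\big)\le ZW^{-6}.$$

Since $Z^2\le W$, it follows that $\Theta_{t+1}\in\mathcal B$. The mean value theorem and (12) then give

$$|\mu_{t+1}|\le(1+1/Z)\,|\mu_t|+ZW^{-8}.$$

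Starting from $\mu_0=0$, this recursion yields $|\mu_{t+1}|\le3Z^2W^{-8}\le W^{-7}$, which completes the induction. Therefore $|f(x^\pm)|\le|\mu_t|+|\Delta_t|\le2W^{-7}\le1/Z$.

**(b)** We compare the process with one that ignores the labels, in the spirit of Abbe and Sandon (2020). Let $\Theta^0_t$ follow (6) with the same starting point and the same noise, but with $D=0$. Each $\Theta^0_t$ has the law of $\Theta_0$. By a union bound, with probability $1-O(Z^{-1/2})$ the event of Lemma 9 holds at $\theta^0_t$, and $\|o_t^0\|_2\le Z^2$, for all $t\le Z$.

While $\|\Theta_t-\Theta_t^0\|_2\le1/W$, the gradient term in (6) has norm at most $ZW^{-9}$. By induction, $\|\Theta_t-\Theta^0_t\|_2\le tZW^{-9}\le1/W$ for all $t\le Z$. Hence $|\Delta(\Theta_t)|\le W^{-9}$. ∎

## Appendix C. Examples

**Proof of Ex. 11.** The statement about the signed network is Thm. 6. Let $k=\lfloor\frac12\log_2n\rfloor$ and $Z=q^k$. By Lemma 4, a network with at most $Z$ neurons is $k$-local. In Case II we have $\alpha n\ge\sqrt n$, so $Z\le2^{\alpha n}$ for large $n$. Now apply Thm. 10(a). ∎

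**Proof of Ex. 12.** Take two nodes $(v,\pm1)$ for each variable $v$. For each $e\in\mathcal E$ and $s\in\{\pm1\}^e$, take a node $(e,s)$ adjacent to the nodes $(v,s_v)$ with $v\in e$. Every node has a one-hot feature naming its variable or equation. A further feature *marks* $(e,s)$ if $\prod_{v\in e}s_v=y_e$. The graph $x^+$ has all $y_e=1$, and $x^-$ differs from it in having $y_{e_*}=-1$.

Color refinement singles out the nodes $(v,1)$ one after another, in the same way in both graphs. Indeed, once this is done for the predecessors of $v$, exactly one marked $e_v$-node is adjacent to all their nodes $(u,1)$, and that node is also adjacent to $(v,1)$. In the end, the $e_*$-node adjacent to $(p_r,1)$ is marked in $x^+$ but not in $x^-$. So the two graphs are distinguished.

The group $A$ permutes the nodes by changing signs, and it preserves the edges and the names. The mark equals $\frac12(1+y_e\prod_{v\in e}s_v)$, so (4) holds. A tuple of $p$ nodes involves at most $8p$ variables and is fixed by sign changes of all the others. A network of order $p$ is therefore $8p$-local, and Case II applies. ∎

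## References

- E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.
- E. Abbe, E. Cornacchia, J. Hązła, and C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. *ICML*, 2022.
- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- D. Agrawal and J. Ostrowski. Densely connected $G$-invariant deep neural networks with signed permutation representations. arXiv:2303.04614, 2023.
- C. Berkholz and J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *LICS*, 2016.
- J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.
- L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
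- T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.
- A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
- Y. Davidson and N. Dym. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.
- M. Deza and H. Maehara. Metric transforms and Euclidean embeddings. *Trans. Amer. Math. Soc.*, 317, 1990.
- M. Fossorier, M. Mihaljević, and H. Imai. Reduced complexity iterative decoding of low-density parity check codes based on belief propagation. *IEEE Trans. Commun.*, 47, 1999.
- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- B. Kiani, T. Le, H. Lawrence, S. Jegelka, and M. Weber. On the hardness of learning under symmetries. *ICLR*, 2024.
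- T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.*, 117, 2022.
- E. Malach and S. Shalev-Shwartz. Computational separation between convolutional and fully-connected networks. *ICLR*, 2021.
- H. Maron, H. Ben-Hamu, N. Shamir, and Y. Lipman. Invariant and equivariant graph networks. *ICLR*, 2019.
- M. Pacini, X. Dong, B. Lepri, and G. Santin. Separation power of equivariant neural networks. *ICLR*, 2025.
- A. Razborov. A new kind of tradeoffs in propositional proof complexity. *J. ACM*, 63, 2016.
- R. Sethi and J. Ullman. The generation of optimal code for arithmetic expressions. *J. ACM*, 17, 1970.
- V. Shahverdi, G. L. Marchetti, G. Bökman, and K. Kohn. Identifiable equivariant networks are layerwise equivariant. *ICML*, 2026. arXiv:2601.21645.
- M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 42, 1996.
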